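# Distilled Tree for Cost-Sensitive Multi-Label Classification: Optimal Regret from a Polynomial-Time Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-sensitive multi-label classification (CSMLC) asks for one learning method that serves every evaluation criterion. The filter tree reduces CSMLC to binary classification, but its training work and its regret ratio are exponential in the number $K$ of labels. Li and Lin (2014) showed that $K$ nodes of the tree already control the regret. Those nodes, however, lie on the path of the unknown Bayes-optimal prediction. In this paper, we propose a reduction called distilled tree (DT), whose guarantee involves only binary problems that it trains on. For any cost given by a Boolean circuit, DT takes polynomial time outside the binary learner, needs no inference rule, and has regret at most $2\bar r+\varepsilon$, where $\bar r$ is the average binary regret. We prove that the constant 2 is optimal. We also prove that a reduction that only evaluates the cost needs exponential time for any comparable guarantee.

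## 1. Introduction

A multi-label classifier predicts a subset of $K$ labels, and applications disagree on how such a prediction should be scored. Li and Lin (2014) therefore made the cost function an input of the learning problem, and called the resulting setup CSMLC. Their condensed filter tree (CFT) places the $2^K$ label vectors on the leaves of a filter tree (Beygelzimer et al., 2009) and trains a few paths per example.

The main theorem behind CFT bounds the regret by the regrets of the nodes on one *ideal path*, which leads to the Bayes-optimal label vector. When labels are noisy, a training example does not reveal that path. CFT trains on the observed and predicted paths instead, and the theorem does not say that doing well on these is enough. This leaves a natural question. Can polynomially many binary problems, each of which can be sampled efficiently, control the regret for a general cost?

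In this paper, we answer the question with the distilled tree (DT). Its regret is at most **twice the average regret of the binary problems that it poses**, plus any prescribed $\varepsilon>0$. The bound holds for every distribution, every binary learner, and every cost given by a circuit. DT also accepts a baseline, such as the output of CFT, and with high probability does no worse. To our knowledge, no earlier polynomial-time reduction for general costs had even a polynomial regret ratio, with or without a small additive term.

We face challenges in representation, inference and training. For representation, we store each intermediate function as a collection of majority votes, so that evaluation never recurses through earlier rounds. For inference, we replace the search over $2^K$ leaves by a sequence of low-degree polynomials. A polynomial learned on random inputs can be corrected on all inputs, so the ideal path need not be known. For training, we improve a probabilistic tree along the observed paths, guided by tests on whole label vectors. The whole-vector tests keep the errors of the $K$ layers from adding up.

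Two lower bounds complete the picture. The factor 2 cannot be improved at any level of binary regret up to $1/2$. Moreover, access to the description of the cost is necessary. In particular, CFT can have regret close to 1 while all the problems it trains on have exponentially small regret.

## 2. Problem Setup

Examples $(\mathbf x,\mathbf y)\in\mathbb R^d\times\{0,1\}^K$ are drawn from an unknown distribution $\mathcal P$. Predicting $\hat{\mathbf y}$ costs $C(\mathbf y,\hat{\mathbf y})\in[0,1]$. The cost is given by a positive integer $A\le 2^s$ and a Boolean circuit of size $s$ that outputs the integer $A\cdot C(\mathbf y,\hat{\mathbf y})$. After normalization, the Hamming, 0/1, Rank, F1, Accuracy and composite criteria of Li and Lin all have $s=\mathrm{poly}(K)$.

Let $h^*(\mathbf x)$ minimize the conditional expected cost. The regret of a classifier $h$ is

$$rg(h)=E_{\mathcal P}\,C(\mathbf y,h(\mathbf x))-E_{\mathcal P}\,C(\mathbf y,h^*(\mathbf x)).$$

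For a distribution $D$ of binary examples $(\mathbf z,b)$, let $err(f,D)=\Pr[f(\mathbf z)\ne b]$ and $rg(f,D)=err(f,D)-\min_{f'}err(f',D)$. The minimum is over all measurable classifiers.

A *reduction* is a randomized algorithm that draws independent examples from $\mathcal P$, calls a binary learner, and outputs a deterministic program $h$. Each call specifies a *generator*. This is a randomized program that reads one fresh example and either rejects it or emits a pair $(\mathbf z,b)$, where $\mathbf z$ is a bit string, possibly accompanied by $\mathbf x$. The binary problem $D$ is the law of the emitted pair. The learner may sample from $D$, and it returns an arbitrary deterministic classifier. Importance weights in $[0,1]$ fit this model as emission probabilities (Zadrozny et al., 2003).

The reduction, its generators and its output may all evaluate classifiers returned earlier. As usual for reductions, a call to the learner or to a classifier counts as one step. So does drawing an example, passing on $\mathbf x$, or tossing a coin of given rational bias. A problem is *$T$-samplable* if its generator takes at most $T$ steps and emits with probability at least $1/T$. The second condition prevents a reduction from hiding exponential work in tiny weights.

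The closest earlier result is the theorem of Li and Lin (2014). Index each tree node by a prefix $\mathbf t$ of a label vector, and let $h$ be a chain of layer classifiers $h_1,\dots,h_K$. Fix $\mathbf x$, put $\mathbf y^*=h^*(\mathbf x)$, and let $\mathbf t_k^*$ be the first $k-1$ bits of $\mathbf y^*$. They prove that the regret of $h$ at $\mathbf x$ is at most

$$\sum_{k=1}^K[\![h_k(\mathbf x,\mathbf t_k^*)\ne\mathbf y^*[k]]\!]\;rg(\mathbf t_k^*),\tag{1}$$

where $rg(\mathbf t)$ is the weighted regret at $\mathbf x$ of the filter tree problem at node $\mathbf t$.

Other guarantees are expressed through the problems that are trained. Beygelzimer et al. (2009) give the ratio $2^{K-1}$ for the full filter tree. For the 0/1 loss, their error-correcting tournaments reach the ratio 5.5, and they prove a lower bound of 2 for their class of reductions. Sensitive output codes (Langford & Beygelzimer, 2005) handle general costs, with a square-root bound and exponentially many problems. The surrogate bounds of Mohri and Zhong (2026) also cover general costs, but their constants are exponential in $K$ in general, and their $O(K)$ evaluation concerns costs that add over labels.

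The probabilistic classifier chain (PCC) estimates the conditional distribution and then minimizes the expected cost, possibly over a Monte Carlo sample (Dembczyński et al., 2010; 2012; 2016). It needs an inference rule for each cost. Already for the Accuracy score, exact minimization over a sample is the NP-hard Jaccard median problem (Chierichetti et al., 2010).

The table below summarizes the tree-based methods. Here $\bar r$ is each reduction's own average binary regret, importance-weighted in the first two rows.

| Algorithm | Costs | Work outside the learner | Regret bound |
|---|---|---|---|
| Filter tree | any | $2^K$ per example | $2^{K-1}\bar r$ |
| Tournament | 0/1 | $O(K)$ per example | $5.5\,\bar r$ |
| PCC | any | polynomial, plus inference | square root of log-loss regret |
| CFT | any | polynomial | (1), on nodes that may never be trained |
| **DT** | any circuit | polynomial | $2\bar r+\varepsilon$ |

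## 3. Tree Model with Distillation

We first fix the parameters. Given $\varepsilon,\delta\in(0,1)$, let

$$\gamma=\frac1{\lceil13/\varepsilon\rceil},\qquad \eta=\frac\gamma{4K},\qquad L=\frac{256K^2}{\gamma^2},\qquad J=\frac{23K^2}{\gamma^2},$$

$$\rho=\frac{\delta}{4(J+1)},\qquad m=\Big\lceil\frac2{\eta^2}\ln\frac{2^{K+3}}{\eta\rho}\Big\rceil .$$

All *estimates* below use fresh samples, enough for Hoeffding's inequality to give the stated accuracy except with probability $\rho'$. We choose $\rho'$ in Appendix A.5. The lemmas assume that all estimates are accurate, and are proved in Appendix A.

**Probabilistic Tree.** The root is the empty string $\emptyset$, and the children of $\mathbf t$ are $\mathbf t0$ and $\mathbf t1$. A *model* assigns to each $\mathbf x$ and each internal node a probability $q(\mathbf x,\mathbf t)$ of moving to $\mathbf t1$. These probabilities lie on the grid $\{1/L,\dots,(L-1)/L\}$. Let $\mathcal Q$ be the law of $(\mathbf x,\mathbf y)$ when $\mathbf x$ has its true marginal and $\mathbf y$ is the leaf reached from the root. For a *test* $g(\mathbf x,\mathbf y)\in[0,1]$, define

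$$\Delta(g)=E_{\mathcal P}\,g-E_{\mathcal Q}\,g.$$

**Fixed-Seed Trick.** A *seed* is a uniform vector $\omega\in\{1,\dots,L\}^K$. Starting from $\mathbf t$, move from each visited node $\mathbf t'$ of length $k-1$ to $\mathbf t'1$ if $\omega[k]\le Lq(\mathbf x,\mathbf t')$, and to $\mathbf t'0$ otherwise. Call the final leaf $\mathrm{roll}(\mathbf x,\mathbf t,\omega)$. Sharing $m$ seeds among all instances turns Monte Carlo averages into deterministic functions.

**Lemma 1.** *Fix at most $2^{K+1}$ functions $\phi(\mathbf x,\omega)\in[0,1]$. With probability at least $1-\rho$ over independent seeds $\omega_1,\dots,\omega_m$,*

$$E_{\mathbf x}\max_\phi\Big|\frac1m\sum_{i=1}^m\phi(\mathbf x,\omega_i)-E_\omega\phi(\mathbf x,\omega)\Big|\le\eta .$$

**Requests.** The *edge* of $f$ on $D$ is $1-2\,err(f,D)$. The routine $\mathrm{Request}(D)$ calls the learner on $D$ and estimates the edge of the answer within $\gamma$. If the estimate is at least $2\gamma$, the answer is *kept* and returned. Otherwise it is *discarded*, and the call is repeated. Thus kept answers have edge at least $\gamma$, and discarded answers have edge less than $3\gamma$. A global budget of calls will ensure termination.

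**Distillation Trick.** Suppose that we can evaluate a deterministic function $G$ with $B$ output bits, and can sample its input distribution $\mu$ from at most one example. The routine $\mathrm{Distill}(\mu,G,\alpha)$ replaces $G$ by $B$ majority votes. It is boosting by filtering with logistic weights, as in Bradley and Schapire (2007).

Treat each bit separately. Write it as $\sigma(\mathbf z)\in\{-1,1\}$, and read classifiers as $\pm1$-valued. Start with the vote $S\equiv0$, and repeat the following steps.

1. Put $w(\mathbf z)=1/\big(1+(1+\gamma/2)^{\sigma(\mathbf z)S(\mathbf z)}\big)$, and estimate $W=E_\mu w$ within $\alpha/(8B)$.
2. If the estimate is at most $3\alpha/(8B)$, return the sign of $S$, with ties read as $-1$.
3. Otherwise, run Request on the generator that draws $\mathbf z\sim\mu$ and emits $(\mathbf z,\sigma(\mathbf z))$ with probability $w(\mathbf z)$. Add the kept classifier to $S$.

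**Lemma 2.** *Distill keeps at most $23B/(\alpha\gamma^2)$ classifiers per bit. Each of its problems has Bayes error zero and emission probability at least $\alpha/(4B)$. If it finishes, its output differs from $G$ with $\mu$-probability at most $\alpha$.*

Evaluating the output requires only the kept classifiers, and not $G$. We can therefore alternate computation and distillation for polynomially many rounds without an exponential growth in running time. This alternation is also the idea of iterated amplification (Christiano et al., 2018).

## 4. Training of Distilled Tree

Training combines two routines. One finds good predictions for the current model, and the other improves the model.

**Self-Correcting Inference.** Sampling tree nodes uniformly can miss the one leaf that matters. We avoid this by counting good leaves with polynomials (Lund et al., 1992). Each polynomial in a sequence is computed from the next, distilled on random inputs, and then corrected on all inputs. This way of combining learning with self-reducibility is due to Impagliazzo and Wigderson (2001); see also Trevisan and Vadhan (2007) and Fortnow and Klivans (2009). Here it supplies an inference rule for every cost.

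**Lemma 3.** *There are $n,N_{\rm sol}\le\mathrm{poly}(K,s,m,1/\gamma)$, independent of $\rho'$, and a procedure that uses the learner only through Distill and keeps at most $N_{\rm sol}$ classifiers, with the following property. Outside an event of probability $n\rho'$, if the procedure finishes, it yields a deterministic polynomial-time routine satisfying*

$$\mathrm{Solve}(\mathbf y_1,\dots,\mathbf y_m)\in\arg\min_{\hat{\mathbf y}}\sum_{i=1}^mC(\mathbf y_i,\hat{\mathbf y})\qquad\text{for all }\mathbf y_1,\dots,\mathbf y_m .$$

**Observed-Path Update.** A test that separates data from a model can be used to lower the model's log-loss. Alvarez-Melis et al. (2022) make this efficient for next-token tests, and note that iterating general tests takes exponential time. Cao and Vempala (2025) treat tests on several consecutive tokens. We use tests on the whole vector, and distill after each step.

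Given a test $g$, the routine $\mathrm{Update}(q,g)$ draws $m$ fresh seeds and defines

$$\hat V(\mathbf x,\mathbf t)=\frac1m\sum_{i=1}^m g\big(\mathbf x,\mathrm{roll}(\mathbf x,\mathbf t,\omega_i)\big),\qquad a(\mathbf x,\mathbf t)=\hat V(\mathbf x,\mathbf t1)-\hat V(\mathbf x,\mathbf t0),$$

$$q^+=q+\eta\,q(1-q)\,a .$$

Let $q^\#$ be a grid point nearest to $(1-2/L)q^++1/L$, encoded in $\lceil\log_2L\rceil$ bits. Let $\mu_{\rm obs}$ be the law of $(\mathbf x,\mathbf t_k)$, where $(\mathbf x,\mathbf y)\sim\mathcal P$, the layer $k$ is uniform, and $\mathbf t_k$ consists of the first $k-1$ bits of $\mathbf y$. The new model is $\mathrm{Distill}(\mu_{\rm obs},q^\#,1/L^2)$, with invalid codes read as $1/2$.

**Lemma 4.** *Let $\Lambda(q)=E_{\mathcal P}[-\ln\mathcal Q(\mathbf y\mid\mathbf x)]$. Suppose that $\Delta(g)\ge\gamma$, and that the seeds satisfy the conclusion of Lemma 1 for the functions $g(\mathbf x,\mathrm{roll}(\mathbf x,\mathbf t,\omega))$ indexed by the nodes $\mathbf t$. Then a completed Update decreases $\Lambda$ by at least $\gamma^2/(32K)$.*

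**Distilled Tree (DT).** DT uses two tests. The first is the cost of its own current prediction, as in decision calibration and loss outcome indistinguishability (Zhao et al., 2021; Gopalan et al., 2023). Checking this test needs no learner, which is why the final constant is 2 rather than 4.

The second test comes from the discrimination problem $D_q$, familiar from Goodfellow et al. (2014). Its generator reads $(\mathbf x,\mathbf y)$ and emits, with equal probability, either $((\mathbf x,\mathbf y),1)$ or $((\mathbf x,\mathrm{roll}(\mathbf x,\emptyset,\omega)),0)$ for a fresh seed $\omega$.

Algorithm 1 puts the pieces together. Its budget of learner calls is $N=N_0/\gamma$, where

$$N_0=N_{\rm sol}+(J+1)\Big(\frac{23K^2}{\gamma^3}+1+\frac{23L^2\lceil\log_2L\rceil^2}{\gamma^2}\Big).$$

> **Algorithm 1** Distilled Tree for CSMLC
>
> **Input:** $C$, $\varepsilon$, $\delta$ and a baseline $h_0$, possibly constant.
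>
> Set $\mathcal H=\{h_0\}$ and $q\equiv1/2$. Run steps 1 and 2 until $N$ answers have been kept or discarded, and then jump to step 3.
>
> 1. Build Solve by Lemma 3.
> 2. Repeat:
>    - (a) Draw $m$ fresh seeds. Let $h^\circ(\mathbf x)$ be Solve applied to the leaves $\mathrm{roll}(\mathbf x,\emptyset,\omega_i)$.
>    - (b) Let $\tilde h=\mathrm{Distill}(\mathcal P_{\mathbf x},h^\circ,\gamma)$, where $\mathcal P_{\mathbf x}$ is the feature marginal. Add $\tilde h$ to $\mathcal H$.
>    - (c) Put $g(\mathbf x,\mathbf y)=C(\mathbf y,\tilde h(\mathbf x))$, and estimate $\Delta(g)$ within $\gamma$.
>    - (d) If the estimate is below $2\gamma$, replace $g$ by $\mathrm{Request}(D_q)$.
>    - (e) Set $q\leftarrow\mathrm{Update}(q,g)$.
> 3. Estimate the cost of each member of $\mathcal H$ within $\gamma$. Output a member with the least estimate if that estimate is more than $2\gamma$ below the one for $h_0$. Otherwise output $h_0$.

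**Theorem 1.** *There is $T=\mathrm{poly}(K,s,1/\varepsilon,\log(1/\delta))$ such that the following holds for every cost circuit of size $s$, every distribution $\mathcal P$, every baseline $h_0$ and every binary learner. DT takes at most $T$ steps. With probability at least $1-\delta$, it poses exactly $N$ problems $D_1,\dots,D_N$, all $T$-samplable, and its output $h$ satisfies*

$$rg(h)\;\le\;\min\Big\{\,rg(h_0),\;\;\frac2N\sum_{i=1}^Nrg(f_i,D_i)+\varepsilon\Big\},$$

*where $f_i$ is the answer to $D_i$. The output is either $h_0$ or consists of $K$ majority votes, each over $O(K/\varepsilon^3)$ classifiers.*

*Proof.* Appendix A.5 proves the running time and the samplability. It also shows that, with probability at least $1-\delta$, all estimates are accurate, all seed draws satisfy Lemma 1, Solve is correct once built, and at most $N_0$ of the $N$ answers are kept. We work on this event.

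Step 3 gives $rg(h)\le rg(h_0)$. The estimate of the output is within $2\gamma$ of the least estimate, so also

$$rg(h)\le\min_{h'\in\mathcal H}rg(h')+4\gamma.\tag{2}$$

We claim that *every* discarded answer $f_i$ satisfies

$$rg(h)\le2\,rg(f_i,D_i)+12\gamma.\tag{3}$$

First suppose that $D_i$ comes from Distill. Its Bayes error is zero, and the edge of $f_i$ is below $3\gamma$. Hence $2\,rg(f_i,D_i)>1-3\gamma$, and (3) follows from $rg(h)\le1$.

Otherwise $D_i=D_q$ in step 2(d). Let $\tau$ be the total variation distance between $\mathcal P$ and the current $\mathcal Q$, so that $|\Delta(g)|\le\tau$ for every test $g$. A classifier $f$ has error $(1-\Delta(f))/2$ on $D_q$. Its edge is therefore $\Delta(f)$, and the best edge is $\tau$. Since $f_i$ was discarded,

$$\tau=2\,rg(f_i,D_i)+\Delta(f_i)<2\,rg(f_i,D_i)+3\gamma .$$

For the current $\tilde h$, which already belongs to $\mathcal H$, we have

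$$\begin{aligned}
E_{\mathcal P}\,C(\mathbf y,\tilde h(\mathbf x))
&\le E_{\mathcal Q}\,C(\mathbf y,\tilde h(\mathbf x))+3\gamma\\
&\le E_{\mathcal Q}\,C(\mathbf y,h^\circ(\mathbf x))+4\gamma\\
&\le E_{\mathcal Q}\,C(\mathbf y,h^*(\mathbf x))+4\gamma+2\eta\\
&\le E_{\mathcal P}\,C(\mathbf y,h^*(\mathbf x))+\tau+5\gamma .
\end{aligned}$$

The first line holds because the estimate in step 2(c) was below $2\gamma$. The second is Lemma 2. The third uses the exactness of Solve and Lemma 1 for the $2^K$ functions $C(\mathrm{roll}(\mathbf x,\emptyset,\omega),\hat{\mathbf y})$. The last uses $|\Delta|\le\tau$ and $2\eta\le\gamma$. Thus $rg(\tilde h)\le2\,rg(f_i,D_i)+8\gamma$, and (2) gives (3).

At least $(1-\gamma)N$ answers are discarded, and all regrets are nonnegative. Writing $\bar r$ for their average over all $N$ calls, (3) gives $(1-\gamma)(rg(h)-12\gamma)\le2\bar r$. Since $rg(h)\le1$, we conclude that $rg(h)\le2\bar r+13\gamma\le2\bar r+\varepsilon$.

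The size of the votes is given by Lemma 2 with $B=K$ and $\alpha=\gamma$. □

If $h_0$ is the output of CFT, then $rg(h)$ is bounded both by the expectation of (1) for $h_0$ and by $2\bar r+\varepsilon$. In this sense Theorem 1 strengthens the earlier theorem after averaging over $\mathbf x$. It is not a pointwise statement in $\mathbf x$.

Like other reduction theorems, Theorem 1 does not promise that small binary regret is easy to achieve. For a hard cost, some of the problems in Lemma 3 will be hard for an efficient learner. When a polynomial-time minimizer over samples is known, it can replace Solve, and those problems disappear.

## 5. Lower Bounds

Call a reduction *$T$-bounded* if training and each prediction take at most $T$ steps. Call a learner *$(r,T)$-good* if it has regret at most $r$ on every $T$-samplable problem, for the distribution and cost at hand. No informative baseline is supplied in this section. Expectations are over the run of the reduction, and the proofs are in Appendix B.

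### 5.1. Optimality of the Constant

The lower bound of Beygelzimer et al. (2009) concerns their class of reductions. DT validates answers and repeats calls, so we prove a bound that allows for both.

**Theorem 2.** *Let $C$ be the 0/1 loss, $r\in(0,1/2]$ and $\nu>0$. For every $T$ and every $T$-bounded reduction, there are a distribution and an $(r,T)$-good learner with*

$$E\,rg(h)\ge2r\,(1-2^{-K})-\nu .$$

Together, Theorems 1 and 2 show that the best worst-case guarantee at binary regret $r$ tends to $2r$ as $K$ grows. More running time would not improve the constant of DT.

### 5.2. Comparison with Filter Trees

A reduction is *black-box* if it accesses $C$ only by evaluating it, at one step per evaluation. The restriction also applies to its generators and its output.

**Theorem 3.** *Let $r\in(0,1]$. For every $T$-bounded black-box reduction, there are a distribution, a $\{0,1\}$-valued cost with $C(\mathbf y,\mathbf y)=0$ and circuit size $O(K)$, and an $(r,T)$-good learner with*

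$$E\,rg(h)\ge1-\frac{6T^3}{r\,2^K}.$$

The top-down, uniform and condensed trees of Li and Lin are all black-box. Take $T=1/r=2^{K/5}$, which exceeds any polynomial budget for large $K$. A weighted problem with mean weight below $1/T$ has weighted regret below $1/T$. Hence these algorithms can have expected regret $1-6\cdot2^{-K/5}$ while each problem they train on has weighted regret at most $2^{-K/5}$. For general costs, the ideal path in (1) therefore cannot be replaced by the paths that CFT uses, even at a polynomial loss.

Conversely, replacing Solve by enumeration makes DT black-box, with an extra factor $2^K$ in time. So the black-box complexity of our guarantee is $2^{\Theta(K)}$ for fixed small $\varepsilon$ and $\delta$.

## 6. Conclusion

We have replaced a regret bound on an unknown path by a bound on polynomially many efficiently samplable problems. The bound covers every cost circuit, and its constant 2 is optimal. The construction combines boosting, updates along observed paths, and self-correcting inference. The last ingredient reads the description of the cost, and Theorem 3 shows that no efficient reduction can do without it.

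The polynomial in Theorem 1 is large, and we make no claim about practical performance. Lowering its degree, and posing binary problems that suit restricted classes such as linear classifiers, are natural next steps.

## A. Completing the Proof of Theorem 1

### A.1. Proof of Lemma 1

Call $\mathbf x$ *bad* if the maximum deviation at $\mathbf x$ exceeds $\eta/2$. By Hoeffding's inequality, a fixed $\mathbf x$ is bad with probability at most $2^{K+2}e^{-m\eta^2/2}\le\eta\rho/2$. By Fubini's theorem and Markov's inequality, the bad set has mass at most $\eta/2$ with probability at least $1-\rho$. Deviations never exceed 1, so on this event the expected maximum is at most $\eta$. □

### A.2. Proof of Lemma 2

Fix a bit and put $\alpha_0=\alpha/B$. The label is a function of $\mathbf z$, so every problem has Bayes error zero. If the routine continues, then $W>\alpha_0/4$, which is the claimed emission probability. If it stops, then $W\le\alpha_0/2$. A wrong vote has $\sigma S\le0$ and hence $w\ge1/2$. The bit is thus wrong with probability at most $\alpha_0$, and a union bound over the bits gives $\alpha$.

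To count the kept classifiers, let $\theta=\ln(1+\gamma/2)\in[\gamma/4,\gamma/2]$ and $\Psi=E_\mu\ln(1+e^{-\theta\sigma S})$. This potential starts at $\ln2$ and stays nonnegative. The edge of $f$ is $E_\mu[w\sigma f]/W$. Adding a kept $f$ changes $\Psi$ by

$$E_\mu\ln\big(1+w(e^{-\theta\sigma f}-1)\big)\le E_\mu\big[w(-\theta\sigma f+\theta^2)\big]\le-W\theta(\gamma-\theta)\le-\frac{\alpha_0\gamma^2}{32},$$

where we used $e^u\le1+u+u^2$ for $|u|\le1$. At most $32\ln2/(\alpha_0\gamma^2)\le23B/(\alpha\gamma^2)$ classifiers can therefore be kept, whether or not the routine finishes. □

### A.3. Proof of Lemma 3

*From search to counting.* For a list $Y=(\mathbf y_1,\dots,\mathbf y_m)$, define the integer

$$\mathrm{key}(Y,\hat{\mathbf y})=2^KA\sum_iC(\mathbf y_i,\hat{\mathbf y})+\sum_k2^{k-1}\hat{\mathbf y}[k].$$

The lowest $K$ bits of the least key spell out a minimizer. By binary search, it suffices to decide for $u=(Y,\lambda)$ whether some key is at most $\lambda$.

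The predicate $\mathrm{key}(Y,\hat{\mathbf y})\le\lambda$ has a circuit of size $\mathrm{poly}(K,s,m)$. Introducing one variable per gate gives a 3-CNF formula in $u\in\{0,1\}^{n_0}$ and $v\in\{0,1\}^n$ that is satisfiable in $v$ exactly when the answer for $u$ is yes. Write negation as $1-(\cdot)$, replace each clause by $1-\prod(1-\text{literal})$, and multiply the clauses. The result is an integer polynomial $F(u,v)$ that equals the truth value on Boolean inputs. Its total degree is at most $\kappa$, defined as three times the number of clauses.

Let $R=2^n(\kappa+1)!+1$. This number has polynomially many bits, and $1,\dots,\kappa+1$ are invertible modulo $R$. For $0\le j\le n$, define on $\mathbb Z_R^{n_0+j}$

$$F_j(u,v_1,\dots,v_j)=\sum_{v_{j+1},\dots,v_n\in\{0,1\}}F(u,v)\pmod R .$$

We can evaluate $F_n$ directly from its product form. Since $R>2^n$, a Boolean $u$ has answer yes exactly when $F_0(u)\ne0$. So it suffices to build an exact evaluator for $F_0$.

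*Two identities.* For $j<n$ and $z,\xi\in\mathbb Z_R^{n_0+j}$,

$$F_j(z)=F_{j+1}(z,0)+F_{j+1}(z,1),\tag{4}$$

$$F_j(z)=\sum_{i=1}^{\kappa+1}(-1)^{i+1}\binom{\kappa+1}{i}F_j(z+i\xi).\tag{5}$$

Identity (4) is immediate. Identity (5) holds over the integers, and hence modulo $R$, because the $(\kappa+1)$-st finite difference of a polynomial of degree at most $\kappa$ vanishes. It is the standard self-correction identity (Gemmell et al., 1991).

*Induction for $j=n-1,\dots,0$.* Suppose that we have an exact evaluator for $F_{j+1}$. By (4), we can evaluate $F_j$. Distill it under the uniform distribution, with $B=\lceil\log_2R\rceil$ and $\alpha=1/(4(\kappa+1))$. Call the result, read modulo $R$, $\tilde F_j$.

For a fixed $z$ and a uniform $\xi$, each point $z+i\xi$ is uniform. The right side of (5), with $\tilde F_j$ in place of $F_j$, therefore equals $F_j(z)$ with probability at least $3/4$.

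Now draw $\ell=\lceil8\ln(R^{n_0+n}/\rho')\rceil$ independent directions and fix them. The new evaluator returns the most frequent of the $\ell$ resulting values. By Hoeffding's inequality, it is wrong at a given $z$ with probability at most $e^{-\ell/8}$. By a union bound, it is correct at all $z$ except with probability $\rho'$.

The new evaluator makes $\ell(\kappa+1)$ calls to $\tilde F_j$ and none to earlier evaluators. Its running time is thus bounded by one polynomial in $K,s,m,1/\gamma$ and $\log(1/\rho')$ for all $j$. The $n$ stages fail with total probability at most $n\rho'$. By Lemma 2, they keep at most $N_{\rm sol}=92n(\kappa+1)\lceil\log_2R\rceil^2/\gamma^2$ classifiers. □

### A.4. Proof of Lemma 4

Suppress $\mathbf x$, and let $V(\mathbf t)=E_\omega\, g(\mathbf x,\mathrm{roll}(\mathbf x,\mathbf t,\omega))$. Since $V(\mathbf t)=q(\mathbf t)V(\mathbf t1)+(1-q(\mathbf t))V(\mathbf t0)$, we have, for $b\in\{0,1\}$,

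$$V(\mathbf tb)-V(\mathbf t)=(b-q(\mathbf t))\big(V(\mathbf t1)-V(\mathbf t0)\big).$$

Summing along the observed path and taking expectations gives

$$\Delta(g)=E_{\mathcal P}\sum_{k=1}^K\big(\mathbf y[k]-q(\mathbf t_k)\big)\big(V(\mathbf t_k1)-V(\mathbf t_k0)\big).\tag{6}$$

This is the performance difference identity (Kakade & Langford, 2002). The same telescoping along the ideal path underlies (1).

Put $u_k=(\mathbf y[k]-q(\mathbf t_k))\,a(\mathbf t_k)\in[-1,1]$. By (6) and Lemma 1,

$$E_{\mathcal P}\sum_ku_k\ge\gamma-2K\eta=\gamma/2.$$

Passing from $q$ to $q^+$ multiplies the probability of branch $b$ by $1+\eta(b-q)a$, which is positive for both branches. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,

$$\Lambda(q)-\Lambda(q^+)=E_{\mathcal P}\sum_k\ln(1+\eta u_k)\ge\frac{\eta\gamma}2-K\eta^2=\frac{\gamma^2}{16K}.$$

The number $(1-2/L)q^++1/L$ lies in $[1/L,1-1/L]$, and rounding moves it by at most $1/(2L)$. Each branch probability under $q^\#$ is therefore at least $1-2/L$ times its value under $q^+$. This increases $\Lambda$ by at most $-K\ln(1-2/L)\le4K/L$.

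By Lemma 2, the new model differs from $q^\#$ at no more than $K/L^2$ nodes of the observed path in expectation. All its branch probabilities are at least $1/L$, so each such node adds at most $\ln L$ to the log-loss. This increases $\Lambda$ by at most $K/L$.

The net decrease is at least $\gamma^2/(16K)-5K/L=11\gamma^2/(256K)\ge\gamma^2/(32K)$. □

### A.5. Probability and Running Time

Consider a run up to the first inaccurate estimate, failed seed draw, or failed draw of directions. Every test passed to Update has $\Delta(g)\ge\gamma$: either its estimate in step 2(c) was at least $2\gamma$, or it is a kept answer to $D_q$, whose edge is $\Delta(g)$.

The potential $\Lambda$ starts at $K\ln2$ and is nonnegative. By Lemma 4, at most $J$ updates are completed, so at most $J+1$ iterations are begun. Lemmas 2 and 3 then bound the number of kept answers by $N_0$. We let the algorithm abort and output $h_0$ if the number of iterations or the size of a vote exceeds its bound. This cannot happen before a failure. A run without failure therefore reaches its $N$-th call.

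There are at most $2(J+1)$ seed draws, which fail with total probability at most $\delta/2$. The number of estimates and direction draws is at most some $N_1=O(N+n)$, which does not depend on $\rho'$. Set $\rho'=\delta/(2N_1)$. Each estimate or draw uses fresh randomness after the functions concerned have been fixed. Its failure bound therefore holds given any failure-free history, however the learner behaves. The total failure probability is at most $\delta$.

All stored models and candidates other than $h_0$ are collections of polynomially many votes of polynomial size. Each target of Distill is computed by polynomially many evaluations of stored votes, returned classifiers, $C$ and $F_n$. All numbers have polynomial length. Thus every generator runs in polynomial time. It emits with probability 1 for $D_q$, and with probability at least $\alpha/(4B)$ within Distill.

Finally, an edge within Distill can be estimated in polynomial worst-case time. Estimate $E_\mu[w\sigma f]$ and $W$, each within $e=\gamma\alpha/(16B)$, and divide. Since $W\ge\alpha/(4B)$, the error is at most $2e/(W-e)\le\gamma$. All other estimates are bounded means at inverse-polynomial accuracy. A single polynomial $T$ therefore bounds the running time, the generator times and the inverse emission probabilities. □

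## B. Proofs of Theorems 2 and 3

Both proofs use the same kind of learner. For each generator, we specify a *default answer* $f_0$ that does not depend on a hidden parameter. The actual learner returns $f_0$, unless the problem is $T$-samplable and $f_0$ has regret above $r$. In that case it returns a Bayes classifier. This learner is $(r,T)$-good by construction.

### B.1. Proof of Theorem 2

Fix $0<\theta<2r$. Let $\mathbf x$ be uniform on $U$ points, and let $\psi$ assign independent uniform label vectors to these points. Under $\mathcal P_0$, the label is uniform and independent of $\mathbf x$. Under $\mathcal P_1$, it is $\psi(\mathbf x)$. Take $\mathcal P=(1-\theta)\mathcal P_0+\theta\mathcal P_1$. Then $rg(h)=\theta\Pr_{\mathbf x}[h(\mathbf x)\ne\psi(\mathbf x)]$.

For a generator fed from a distribution $\mathcal P'$, let $p(\mathcal P')$ be its emission probability. Let $e(f,\mathcal P')$ be the probability that it emits a pair misclassified by $f$. Both are linear in $\mathcal P'$. The default answer $f_0$ minimizes $e(\cdot,\mathcal P_0)$. Comparison with the two constant classifiers gives $e(f_0,\mathcal P_0)\le p(\mathcal P_0)/2$. Every $f$ has $e(f,\mathcal P)\ge(1-\theta)e(f_0,\mathcal P_0)$, so the problem $D$ induced by $\mathcal P$ satisfies

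$$p(\mathcal P)\,rg(f_0,D)\le\theta\,e(f_0,\mathcal P_1).\tag{7}$$

Consider the run in which all answers are default answers. Condition on its coins and on $T$ examples from $\mathcal P$, drawn in advance for its use. This fixes its generators, answers and output. The values of $\psi$ outside the at most $T$ sampled points remain independent and uniform.

For each generator, $e(f_0,\mathcal P_1)$ and $p(\mathcal P_1)$ are averages of $U$ terms in $[0,1]$, each depending on one value of $\psi$. Put $\beta=U^{-1/3}+T/U$. By Hoeffding's inequality, with probability at least $1-4Te^{-2U^{1/3}}$, all these averages are within $\beta$ of their values under $\mathcal P_0$.

On that event, $e(f_0,\mathcal P_1)\le p(\mathcal P)/2+2\beta$. By (7), every $T$-samplable problem of the run has $rg(f_0,D)\le\theta/2+2T\beta$, which is at most $r$ for large $U$. The actual run thus agrees with the default run with probability $1-o(1)$ as $U\to\infty$.

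The default output matches $\psi$ at each unsampled point with probability $2^{-K}$. The expected regret, averaged over $\psi$, is therefore at least $\theta(1-2^{-K})-o(1)$. Choose $\theta$ close to $2r$, then $U$ large, and then a table $\psi$ for which the expected regret is at least its average. □

### B.2. Proof of Theorem 3

Let $\mathbf x$ be constant and $\mathbf y$ uniform. For a hidden $\mathbf c\in\{0,1\}^K$, put

$$C_{\mathbf c}(\mathbf y,\hat{\mathbf y})=[\![\hat{\mathbf y}\ne\mathbf y\text{ and }\hat{\mathbf y}\ne\mathbf c]\!].$$

Predicting $\mathbf c$ costs nothing, and every other prediction has regret $1-2^{-K}$. The default answer to a generator is a Bayes classifier for that generator when its cost evaluations are answered by the 0/1 loss.

Fix the coins and examples of the reduction, and consider its run with the 0/1 loss and default answers. This run does not depend on $\mathbf c$. Let $\pi_i(\mathbf c)$ be the probability that its $i$-th generator evaluates the cost with second argument $\mathbf c$ during its first $T$ steps. Then $\sum_{\mathbf c}\pi_i(\mathbf c)\le T$.

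Suppose that this generator is $T$-samplable under $C_{\mathbf c}$. Its executions under the two costs agree unless such an evaluation occurs. For every classifier, the probability of emitting a misclassified pair thus changes by at most $\pi_i(\mathbf c)$. The default answer consequently has regret at most $2T\pi_i(\mathbf c)$ under $C_{\mathbf c}$. This quantity exceeds $r$ for at most $2T^2/r$ vectors $\mathbf c$.

Exclude these vectors for each of the at most $T$ calls. Exclude also the at most $2T$ second arguments evaluated directly during training and prediction, and the predicted vector itself. In total, at most $2T^3/r+2T+1\le5T^3/r$ vectors are excluded.

For every other $\mathbf c$, the actual run coincides with the default run and does not predict $\mathbf c$. Averaged over a uniform $\mathbf c$, the expected regret is at least

$$1-2^{-K}-\frac{5T^3}{r\,2^K}\ge1-\frac{6T^3}{r\,2^K}.$$

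The same bound therefore holds for some fixed $\mathbf c$. □
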